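# A Short Proof of Linear Convergence for Loopless Variance Reduced Stochastic ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—LVR-SADMM, due to Liu *et al.*, is a single-loop stochastic alternating direction method of multipliers (ADMM) for equality constrained finite-sum problems. Its main guarantee is that a Lyapunov function contracts in expectation when the loss is strongly convex (SC). We give a short, self-contained proof of this theorem, with the same Lyapunov function and contraction factor, on the whole original parameter range. Once the nonsmooth block is minimized out of the augmented Lagrangian, the primal update is an ordinary stochastic gradient step on an SC function. The value of this function at the current point contains the new dual error, and its value at the solution is bounded by the old one. A single convexity inequality therefore handles the constraint, the regularizer, and the multiplier step together. Two of the three original upper bounds on the learning rate are not needed.**

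***Index Terms*—ADMM, augmented Lagrangian, linear convergence, loopless algorithm, stochastic variance reduced gradient (SVRG).**

## I. Introduction

Many large-scale learning tasks combine an average of smooth losses with a nonsmooth regularizer that acts on a linear image of the model. Graph-guided logistic regression is a typical example. Such tasks have the form

$$\min_{x,y}\ f(x)+h(y)\quad\text{s.t.}\quad Ax+By=c,\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

ADMM treats $f$ and $h$ in separate steps, and its stochastic versions avoid reading all $n$ samples at each iteration. Zheng and Kwok [2] combined it with SVRG [3] and obtained a two-loop method that converges linearly on SC problems. Liu, Geng, Shang, An, Liu, and Zhu [1] replaced the outer loop by a coin flip. They proved that the resulting method, LVR-SADMM, also converges linearly [1, Theorem 1]. This article gives a simpler proof of their theorem.

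### A. Motivations

Without a constraint, loopless SVRG can be analyzed in about a page [4]. Liu *et al.* attribute the much greater complexity of their analysis to the constraint and the coupling terms that it creates. Indeed, their distance estimate [1, Lemma 2] contains an inner product between the primal and dual errors, which has no sign and must be removed afterward.

This term appears when convexity is applied to $f$, although the algorithm moves along the gradient of another function. We apply convexity to that other function, and no coupling term is left to remove.

### B. Main Contributions

1) *One Inequality for the Constrained Part:* The regularizer gap and both dual distances come from the strong convexity inequality for one function at two points. What remains is the usual loopless calculation.

2) *The Full Theorem:* We obtain both the one-iteration inequality and the linear rate of [1, Theorem 1], with unchanged constants. The hypotheses $\eta<1/L$ and $\eta<\gamma/\mu$ are dropped.

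### C. Roadmap

Section II fixes the setting and discusses earlier work. Section III recalls the algorithm and states two lemmas and the theorem. Section IV concludes, and the Appendix contains all the proofs.

## II. Preliminaries

### A. Notations and Common Assumptions

Table I lists the parameters and our abbreviations.

**TABLE I. Notations**

| Notation | Definition |
|---|---|
| $\beta,\eta,\gamma>0$ | Penalty, learning rate, and linearization constant |
| $b,\ p$ | Minibatch size and snapshot probability |
| $\delta$ | $\frac{n-b}{b(n-1)}\in[0,1]$, with $n\ge2$ |
| $\sigma,\ S$ | $\sigma_{\min}(AA^T)$ and $\Vert AA^T\Vert_2$ |
| $s,\ q$ | $\eta/\gamma$ and $2\beta sS$ |
| $\mathbb E_k$ | Expectation given the first $k-1$ iterations |

*Assumption 1:* Every $f_i$ is convex and has an $L_i$-Lipschitz gradient. We put $L=\max_iL_i$.

*Assumption 2:* The regularizer $h$ is convex.

As in [1] and [2], $(x^*,y^*,\lambda^*)$ is a primal–dual solution with scaled multiplier, and $h'(y^*)$ is the subgradient in its optimality conditions:

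$$\nabla f(x^*)=-\beta A^T\lambda^*,\qquad h'(y^*)=-\beta B^T\lambda^*,\qquad Ax^*+By^*=c. \tag{2}$$

We use three textbook facts.

- (F1) The infimum over $y$ of a nonnegative jointly convex function of $(z,y)$ is convex in $z$ [11, Theorem 5.7].
- (F2) A finite convex function on a Euclidean space has a subgradient at every point [11, Theorem 23.4].
- (F3) If $\nabla g$ is $L$-Lipschitz, then $g(z-\nabla g(z)/L)\le g(z)-\|\nabla g(z)\|^2/(2L)$ [12, Section 1.2.3].

### B. Related Work

Random snapshot updates are due to Hofmann *et al.* [5] and Kovalev *et al.* [4]. Gorbunov *et al.* [6] placed their analysis in a general framework, which Salim *et al.* [7] carried over to primal–dual splitting methods. The multiplier reset used by LVR-SADMM comes from [2].

Dhingra *et al.* [8] studied the function obtained by minimizing the augmented Lagrangian over its nonsmooth block, which they call the *proximal augmented Lagrangian*. They used integral quadratic constraints to prove exponential stability of its primal–dual gradient flow. Xu [9] analyzed stochastic gradient steps on an augmented Lagrangian for inequality constraints and obtained sublinear rates. Alghunaim and Sayed [10] proved linear convergence of deterministic primal–dual gradient methods for smooth equality constrained problems.

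### C. Comparison With Related Work

The algorithm, the Lyapunov function, and the theorem belong to [1]. Our function $\varphi$ below is, up to a constant, the function of [8], written for a general $B$. Reading the primal update as a gradient step on an augmented Lagrangian follows [8] and [9], although neither paper treats variance reduction or multiplier resets. The estimates inside our Lemma 2 are the standard ones of [1]–[4], and we prove them in full.

The simplification lies in Lemma 1. The two lemmas stated in [1] contain neither the regularizer gap nor the old dual distance, so both must still be extracted from the coupling term. The customary ADMM route writes the optimality condition of the $y$-step, applies the subgradient inequality for $h$, substitutes the constraint, and expands a three-point identity for the multipliers. Here the single inequality (12) replaces these four steps and also supplies the primal contraction.

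The proofs of [1] are in a supplement that was not available to us, so this comparison rests on the statements printed in that article. We know of no other proof of the theorem.

## III. Loopless Variance Reduction Stochastic ADMM

### A. The LVR-SADMM Algorithm

**Algorithm 1** (LVR-SADMM for SC problems [1]). Start from $x^0=\widetilde x^0$, $y^0$, and $\lambda^0$. For $k=1,2,\ldots$, perform the following steps.

1. Draw a uniformly random $b$-element set $I_k\subseteq\{1,\ldots,n\}$.
2. Set $g^k=\frac1b\sum_{i\in I_k}[\nabla f_i(x^{k-1})-\nabla f_i(\widetilde x^{k-1})]+\nabla f(\widetilde x^{k-1})$.
3. Set $y^k=\arg\min_y\{h(y)+\frac\beta2\|Ax^{k-1}+By-c+\lambda^{k-1}\|^2\}$.
4. Set $x^k=x^{k-1}-s[g^k+\beta A^T(Ax^{k-1}+By^k-c+\lambda^{k-1})]$.
5. Set

$$(\widetilde x^k,\lambda^k)=\begin{cases}\big(x^{k-1},\ -\frac1\beta(A^T)^\dagger\nabla f(x^{k-1})\big)&\text{with probability }p,\\[2pt] \big(\widetilde x^{k-1},\ \lambda^{k-1}+Ax^{k-1}+By^k-c\big)&\text{with probability }1-p.\end{cases}$$

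All draws are independent. The algorithm presupposes that the minimum in step 3 is attained, and ties may be broken by any fixed rule. Thus $y^k$ is determined by the first $k-1$ iterations.

### B. Convergence Analysis

The remaining two assumptions are also those of [1].

*Assumption 3:* For some $\mu>0$ and all $x,z$, we have $f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\frac\mu2\|z-x\|^2$.

*Assumption 4:* The rows of $A$ are linearly independent. Hence $\sigma>0$, $(A^T)^\dagger A^T=I$, and $\|(A^T)^\dagger\|_2^2=1/\sigma$.

*1) Convergence Criterion:* Subtract from each function its tangent at the solution:

$$F_i(z)=f_i(z)-f_i(x^*)-\langle\nabla f_i(x^*),z-x^*\rangle,$$

$$H(y)=h(y)-h(y^*)-\langle h'(y^*),y-y^*\rangle.$$

These functions are convex and nonnegative, and they vanish at the solution. Let $F=\frac1n\sum_iF_i$ and $M(z)=\frac1n\sum_i\|\nabla F_i(z)\|^2$. In this notation, the Lyapunov function of [1] is $\Phi^k=W^k+D^k+V^k$, where

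$$W^k=\|x^k-x^*\|^2+2sH(y^k),\quad D^k=\frac{4\delta s^2}{p}M(\widetilde x^k),\quad V^k=\frac{\beta s(1-q)}{1-p}\|\lambda^k-\lambda^*\|^2. \tag{3}$$

*2) One-Iteration Analysis:* Fix $k\ge1$, write $x=x^{k-1}$ and $\widetilde x=\widetilde x^{k-1}$, and put

$$u=\lambda^{k-1}-\lambda^*,\qquad w=Ax+By^k-c+u,\qquad R=2sF(x)+\beta s\|w\|^2. \tag{4}$$

Here $u$ is the old dual error, and $w$ is the new one when there is no reset. By (2), step 4 reads

$$x^k=x-s(d+\xi),\qquad d=\nabla F(x)+\beta A^Tw,\qquad \xi=g^k-\nabla f(x), \tag{5}$$

and $\mathbb E_k\xi=0$. We will see that $d$ is a subgradient at $x$ of

$$\varphi=F+\psi,\qquad \psi(z)=\inf_y\Big\{H(y)+\frac\beta2\|Az+By-c+u\|^2\Big\}. \tag{6}$$

*Lemma 1 (Gradient Step):*

$$\mathbb E_kW^k+R\le(1-\mu s)\|x-x^*\|^2+\beta s\|u\|^2+\mathbb E_k\|x^k-x\|^2. \tag{7}$$

*Remark 1:* This is the basic inequality of stochastic gradient descent, applied to $\varphi$ with comparison point $x^*$. It does not require $x^*$ to minimize $\varphi$, and it places no restriction on the step size.

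*Lemma 2 (Step Length and Coin Flip):* If

$$q<p<1\qquad\text{and}\qquad 2(1+3\delta)s+\frac{p(1-q)}{(1-p)\beta\sigma}\le\frac1L, \tag{8}$$

then

$$\mathbb E_k\big[\|x^k-x\|^2+D^k+V^k\big]\le R+\Big(1-\frac p2\Big)D^{k-1}. \tag{9}$$

The theorem is obtained by adding these two inequalities.

*Theorem 1:* Under Assumptions 1–4 and condition (8), every $k\ge1$ satisfies

$$\mathbb E_k\Phi^k\le(1-\mu s)W^{k-1}+\Big(1-\frac p2\Big)D^{k-1}+\frac{1-p}{1-q}V^{k-1}. \tag{10}$$

Consequently, $\mathbb E\Phi^k\le\rho^k\Phi^0$, where

$$\rho=\max\Big\{1-\mu s,\ 1-\frac p2,\ \frac{1-p}{1-q}\Big\}<1.$$

Condition (8) holds, in particular, under the hypotheses of [1, Theorem 1], namely

$$\begin{gathered}0<p<\frac{(1+3\delta)\sigma}{(1+3\delta)\sigma+S},\qquad \gamma>\frac{2\beta\eta S}{p},\\ 0<\eta<\min\left\{\frac1L,\ \frac\gamma\mu,\ \frac{(\beta(1-p)\sigma-pL)\gamma}{2\beta L\big((1-p)(1+3\delta)\sigma-pS\big)}\right\}.\end{gathered} \tag{11}$$

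*Discussion 1:* Condition (8) can be met without knowing $\mu$. For $0<p\le1/2$, take $\beta=4pL/\sigma$ and $s=\sigma/(16LS)$. Then $q=p/2$, and each summand in (8) is at most $1/(2L)$. Since $1-p\le(1-p/2)^2$, we get

$$\rho=1-\min\Big\{\frac{\mu\sigma}{16LS},\ \frac p2\Big\}.$$

With $b=1$ and $p=1/n$, reaching $\mathbb E\Phi^k\le\varepsilon\Phi^0$ therefore takes $\mathcal O\big((n+\frac{LS}{\mu\sigma})\log\frac1\varepsilon\big)$ component gradients in expectation. For bounded $S/\sigma$, this is the complexity reported in [1].

## IV. Conclusion and Further Work

The linear convergence of LVR-SADMM follows from one convexity inequality for the partially minimized augmented Lagrangian and the usual loopless estimates. The argument uses the fact that steps 4 and 5 share the residual $Ax^{k-1}+By^k-c$. The non-SC variants in [1] evaluate the dual residual after the primal step, and the accelerated variants add momentum. Our proof does not cover them, and it would be interesting to find equally short analyses in those cases.

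## Appendix: Proofs

### A. Proof of Lemma 1

The function $\psi$ in (6) is nonnegative, and it is convex by (F1). Choosing $y=y^*$ shows that it is finite and that $\varphi(x^*)=\psi(x^*)\le\frac\beta2\|u\|^2$.

At $z=x$, the expression in braces in (6) differs from the objective of step 3 by a constant. Indeed, up to constants, replacing $h$ by $H$ adds $\beta\langle\lambda^*,By\rangle$, and replacing $\lambda^{k-1}$ by $u$ subtracts it. Hence $y^k$ attains the infimum, and $2s\varphi(x)=2sH(y^k)+R$.

Fixing $y=y^k$ in the braces thus gives a quadratic in $z$ that lies above $\psi$ and touches it at $x$. A subgradient of $\psi$ at $x$ exists by (F2). It is also a subgradient of this quadratic, so it equals $\beta A^Tw$. Since $F$ is $\mu$-SC, we conclude that

$$\frac\beta2\|u\|^2\ \ge\ \varphi(x^*)\ \ge\ \varphi(x)+\langle d,x^*-x\rangle+\frac\mu2\|x-x^*\|^2. \tag{12}$$

By (5),

$$\mathbb E_k\|x^k-x^*\|^2=\|x-x^*\|^2+2s\langle d,x^*-x\rangle+\mathbb E_k\|x^k-x\|^2.$$

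Bounding the inner product by (12) gives (7). ∎

### B. Proof of Lemma 2

Since $F_i\ge0$, (F3) gives $\|\nabla F_i(x)\|^2\le2LF_i(x)$. Averaging and using Jensen's inequality, we obtain

$$\|\nabla F(x)\|^2\le M(x)\le2LF(x). \tag{13}$$

*Step length.* Let $v_i=\nabla F_i(x)-\nabla F_i(\widetilde x)$ and $a_i=v_i-\frac1n\sum_jv_j$. Then $\xi=\frac1b\sum_{i\in I_k}a_i$. Also $\sum_ia_i=0$, so $\sum_{i\ne j}\langle a_i,a_j\rangle=-\sum_i\|a_i\|^2$. Expanding the square, with the probabilities that one index or two distinct indices lie in $I_k$, gives

$$\mathbb E_k\|\xi\|^2=\frac1{b^2}\Big(\frac bn-\frac{b(b-1)}{n(n-1)}\Big)\sum_i\|a_i\|^2\le\frac\delta n\sum_i\|v_i\|^2\le2\delta\big(M(x)+M(\widetilde x)\big).$$

Moreover, $\|d\|^2\le2M(x)+2\beta^2S\|w\|^2$ by (13). Therefore

$$\mathbb E_k\|x^k-x\|^2=s^2\big(\|d\|^2+\mathbb E_k\|\xi\|^2\big)\le\frac p2D^{k-1}+q\beta s\|w\|^2+2(1+\delta)s^2M(x). \tag{14}$$

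*Coin flip.* With probability $1-p$, we have $\widetilde x^k=\widetilde x$ and $\lambda^k-\lambda^*=w$. Otherwise $\widetilde x^k=x$, and (2) and Assumption 4 give $\lambda^k-\lambda^*=-\frac1\beta(A^T)^\dagger\nabla F(x)$. By (13), the squared norm of this vector is at most $M(x)/(\beta^2\sigma)$. Hence

$$\mathbb E_k[D^k+V^k]\le(1-p)D^{k-1}+(1-q)\beta s\|w\|^2+\Big(4\delta s+\frac{p(1-q)}{(1-p)\beta\sigma}\Big)sM(x). \tag{15}$$

Add (14) and (15). By (8) and (13), the terms containing $M(x)$ total at most $sM(x)/L\le2sF(x)$. This proves (9). ∎

### C. Proof of Theorem 1

In the sum of (7) and (9), both $R$ and $\mathbb E_k\|x^k-x\|^2$ cancel, leaving

$$\mathbb E_k\Phi^k\le(1-\mu s)\|x-x^*\|^2+\Big(1-\frac p2\Big)D^{k-1}+\beta s\|u\|^2.$$

The last term equals $\frac{1-p}{1-q}V^{k-1}$. Also $\|x-x^*\|^2\le W^{k-1}$, and $\mu s\le Ls\le1/2$ by (8). This gives (10). The three parts of $\Phi^{k-1}$ are nonnegative, so $\mathbb E_k\Phi^k\le\rho\Phi^{k-1}$, and $\rho<1$ because $0<q<p<1$ and $\mu s>0$. Taking expectations and iterating yields $\mathbb E\Phi^k\le\rho^k\Phi^0$.

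Finally, assume (11). The bound on $\gamma$ says that $q<p$. The bound on $p$ gives $p<1$ and $(1-p)(1+3\delta)\sigma-pS>0$. We may therefore clear the denominator in the third bound on $\eta$, which gives

$$2\beta Ls(1-p)(1+3\delta)\sigma-pLq<\beta(1-p)\sigma-pL.$$

Adding $pL$ and dividing by $\beta L(1-p)\sigma$ gives (8). ∎
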